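\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[vlined,algoruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ind}{\underline{N}}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Generic output-feedback stabilisability of switching systems via
Lie-algebraic solvability: exact conditions for subsystems of equal size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time switching linear systems with $n\ge2$ states and
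$N\ge2$ subsystems, each having $m$ inputs and $p$ outputs. Switching is
arbitrary, and the compensator is linear with matrices that depend only on the
active subsystem. For any fixed full-rank input and output matrices, we find the
least compensator order that stabilises almost every choice of state matrices.
No order suffices if $N(n-m)\ge n$ or $N(n-p)\ge n$. The least order is one if
$N(n-m)=N(n-p)=n-1$. In every other case static output feedback suffices. The
least order is attained by an algorithm that makes the closed-loop matrices
simultaneously triangular with prescribed real eigenvalues. The criterion extends
to subsystems of unequal sizes under a Kimura-type inequality, and to continuous
time when the input and output matrices are also generic. For arbitrary sizes, we
show that generic stabilisability by static gains, whenever it holds, can be
achieved with a solvable closed-loop Lie algebra.
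\end{abstract}

\section{INTRODUCTION}

We study the stabilisation of discrete-time switching linear systems (DTSSs) from
output measurements, when switching is arbitrary and the controller knows the
active subsystem. Sufficient conditions in the form of matrix inequalities are
available \cite{DRI}. An efficient exact test for a given plant cannot be
expected, since static output feedback stabilisation is NP-hard even without
switching \cite{Lof}. One may ask instead for which numbers of states, inputs,
outputs and subsystems \emph{almost every} plant can be stabilised.

For a single system with $n$ states, $m$ inputs and $p$ outputs, this question is
classical. Static gains generically suffice if $m+p>n$ \cite{Kim75,DW}, or if
$mp>n$ \cite{Wang}, and they do not if $mp<n$ \cite{BA}. The case $mp=n$ is
delicate and is still under investigation \cite{Hao}.

For switching systems, Haimovich and Braslavsky \cite{HB11,HB13} studied the
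question under \emph{state} feedback. Their design makes the closed-loop matrices
stable and simultaneously triangular, so that they generate a solvable Lie
algebra and have a common quadratic Lyapunov function (CQLF). The condition of
\cite{HB11} for generic success amounts to $\sum_i(n-m_i)\le n/2$, where $m_i$ is
the number of inputs of subsystem $i$. Haimovich \cite{Hai16} later found weaker
sufficient conditions. Simultaneous diagonalisation is treated in \cite{Hon}, and
fixed-time stabilisability is characterised in \cite{PLG}. These works all assume
that the whole state is measured.

Here we answer the question for output feedback, with linear compensators whose
matrices depend only on the active subsystem. Suppose that $n\ge2$ and that there
are $N\ge2$ subsystems, each with $m$ inputs and $p$ outputs. We prove that the
least order that stabilises almost every plant is
\begin{equation}\label{eq:order}
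q_{\min}=\begin{cases}
\infty & \text{if } N(n-m)\ge n \text{ or } N(n-p)\ge n,\\
1 & \text{if } N(n-m)=N(n-p)=n-1,\\
0 & \text{otherwise,}
\end{cases}
\end{equation}
and that a Lie-algebraic design attains it. Thus, apart from one boundary case,
static gains work generically whenever compensators of any order do. Only the
state matrices need to be generic. The input and output matrices can be any
full-rank matrices, and may for instance be shared by all the subsystems.

Formula \eqref{eq:order} follows from Theorem~\ref{thm:main}, which gives an exact
criterion for order $q$ and unequal sizes $m_i,p_i$ whenever
$\min_im_i+\min_ip_i+q>n$. The design assigns common right and left eigenvectors
in turn. A right eigenvector uses up an output of every subsystem but makes the
next right eigenvector easier to find, and a left eigenvector acts dually. With
two or more subsystems, these gains offset the losses.

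Outside the range of Theorem~\ref{thm:main} we do not obtain a complete
classification. That region contains the classical case $mp=n$. For static gains
we prove that Lie-algebraic design still succeeds generically whenever any design
does, and we give switching versions of the bounds $mp\ge n$ and $mp>n$
(Theorems~\ref{thm:all} and~\ref{thm:wang}).

\medskip\noindent\textbf{Notation.} We write $\Ind=\{1,\dots,N\}$. A prime denotes
transposition, $\img$ and $\ker$ denote range and null space, and $\|\cdot\|$ is
the Euclidean norm or the operator norm it induces. The symbol $\oplus$ denotes
direct sums of spaces and block diagonal matrices. A property is \emph{generic}
if it holds off the zero set of some nonzero polynomial. ``Almost every'' and
``null'' refer to Lebesgue measure on the space or manifold concerned.

\section{PROBLEM FORMULATION}

The plant is
\begin{equation}\label{eq:plant}
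x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\qquad y_k=C_{i(k)}x_k,\qquad i(k)\in\Ind .
\end{equation}
Here $A_i\in\R^{n\times n}$, the matrix $B_i\in\R^{n\times m_i}$ has rank
$m_i\ge1$, and $C_i\in\R^{p_i\times n}$ has rank $p_i\ge1$. We write
$A=(A_1,\dots,A_N)$, and similarly $B$ and $C$, and call $(A,B,C)$ a triple. A
compensator of order $q\ge0$ is
\begin{equation}\label{eq:comp}
\begin{bmatrix}u_k\\ z_{k+1}\end{bmatrix}
=K_{i(k)}\begin{bmatrix}y_k\\ z_k\end{bmatrix},\qquad z_k\in\R^q,
\end{equation}
with real $K_i$. It is \emph{static} if $q=0$. The closed-loop matrices are
\begin{equation}\label{eq:cl}
M_i=(A_i\oplus0_q)+(B_i\oplus I_q)K_i(C_i\oplus I_q).
\end{equation}
The tuple $(M_i)$ is \emph{stable} if there are $c>0$ and $\gamma\in(0,1)$ such
that $\|M_{i_k}\cdots M_{i_1}\|\le c\gamma^k$ for all $k$ and all indices. The
plant is \emph{$q$-stabilisable} if some compensator of order $q$ gives a stable
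tuple.

\begin{Definition}[Assignability]
Let $\Lambda\in\R^{N\times(n+q)}$. The plant is \emph{$\Lambda$-assignable} if
there are a compensator of order $q$ and a real invertible $T$ such that, for
every $i\in\Ind$, the matrix $T^{-1}M_iT$ is upper triangular and its diagonal is
the $i$th row of $\Lambda$.
\end{Definition}

Such matrices $M_i$ generate a solvable Lie algebra. If $\Lambda=0$, every product
of $n+q$ of them vanishes, so the closed loop is deadbeat under arbitrary
switching. The following fact is standard; see \cite{Lib,HB11}.

\begin{Lemma}\label{lem:lie}
Let $M_1,\dots,M_N$ be simultaneously triangularisable over $\R$. If all their
eigenvalues lie in $(-1,1)$, they have a discrete-time CQLF and form a stable
tuple. If all their eigenvalues are negative, they have a continuous-time CQLF.
\end{Lemma}

\begin{proof}
Conjugate the triangular forms by $\diag(1,\varepsilon,\varepsilon^2,\dots)$ so
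that the off-diagonal entries tend to zero with $\varepsilon$. For small
$\varepsilon$, the squared norm in the new coordinates is a CQLF.
\end{proof}

Put $\B_i=\img B_i$ and $\K_i=\ker C_i$. The matrices \eqref{eq:cl} are exactly
the elements of $(A_i\oplus0_q)+\G_i^q$, where
\begin{equation}\label{eq:G}
\G_i^q=\{G:\ \img G\subset\B_i\oplus\R^q,\ \ \K_i\oplus0\subset\ker G\}.
\end{equation}
Hence only these subspaces matter. Let $d_i=n-m_i$ be the codimension of $\B_i$
and $e_i=n-p_i$ the dimension of $\K_i$. Our conditions involve three integers:
\begin{equation}\label{eq:abk}
\alpha=n-\sum_{i}d_i,\qquad \beta=n-\sum_{i}e_i,\qquad
\kappa=n-\max_id_i-\max_ie_i .
\end{equation}
Note that $\kappa=\min_im_i+\min_ip_i-n$.

\section{PREVIOUS RESULTS}

\subsection{State Feedback with Switching}

The algorithm analysed in \cite{HB11} assigns a common eigenvector, factors it
out, and repeats in dimension $n-1$. Its structural condition at the first
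iteration is $\alpha\ge1$. This guarantees a common assignable eigenvector for any
prescribed eigenvalues. Operation (D) below adapts that deflation to output
feedback. For state feedback, the criterion of Theorem~\ref{thm:main} reduces to
$\alpha\ge1$. That special case is closely related to \cite{Hai16,PLG}, and our
contribution concerns incomplete measurements.

\subsection{Output Feedback without Switching}

For $N=1$, the inequality $\kappa+q\ge1$ is Kimura's condition $m+p+q>n$
\cite{Kim75}. The joint use of right and left eigenvectors is also classical for
$N=1$ \cite{Kim77}. Byrnes and Anderson \cite{BA} related generic stabilisability
to deadbeat pole placement, and Theorem~\ref{thm:all} carries their idea over to
switching systems. The next result is used only in Theorem~\ref{thm:wang}.

\begin{Lemma}[Wang \cite{Wang}]\label{lem:wang}
Let $N=1$ and $mp>n$. For a generic real triple, every real monic polynomial of
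degree $n$ is the characteristic polynomial of $A+BKC$ for some real $K$.
\end{Lemma}

\subsection{Semialgebraic Sets}\label{sec:sa}

We use the following facts \cite{BCR}. Images of semialgebraic sets under
semialgebraic maps are semialgebraic and have no larger dimension. The dimension
of a semialgebraic set is at most that of such an image plus the largest
dimension of a fibre. A semialgebraic subset of $\R^s$ with empty interior lies in
a proper algebraic subset.

For fixed $\Lambda$, assignability is therefore a semialgebraic property. It holds
on a dense set if and only if it holds almost everywhere, and if and only if it is
generic. This applies both to triples and to $A$ with $B,C$ fixed.

\section{MAIN RESULTS}

Sections~\ref{sec:ops} and~\ref{sec:alg} construct the design algorithm.
Section~\ref{sec:exact} proves the exact criterion. Section~\ref{sec:all} treats
arbitrary dimensions, and Section~\ref{sec:ct} treats continuous time.

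\subsection{Three Operations}\label{sec:ops}

By \emph{data} we mean the matrices $A_i$, the subspaces $\B_i,\K_i\subset\R^n$,
the order $q$ and the array $\Lambda$. Let $n\ge2$, and let $(\lambda_i)$ and
$(\mu_i)$ be the first and last columns of $\Lambda$. Define
\begin{align*}
\V&=\{v\in\R^n:(A_i-\lambda_iI)v\in\B_i\ \text{ for all }i\},\\
\W&=\{w\in\R^n:(A_i'-\mu_iI)w\in\K_i^\perp\ \text{ for all }i\}.
\end{align*}
Counting equations gives $\dim\V\ge\alpha$ and $\dim\W\ge\beta$. We transform data
in three ways.

\begin{description}
\item[(T) Transposition.] Replace $(A_i,\B_i,\K_i)$ by
$(A_i',\K_i^\perp,\B_i^\perp)$ and reverse the order of the columns of $\Lambda$.
This exchanges $d_i$ with $e_i$ and $\alpha$ with $\beta$, and preserves $\kappa$.

\item[(O) Observation.] Given $q\ge1$ and $w\in\W$, replace $\K_i$ by
$\K_i\cap w^\perp$ and $q$ by $q-1$. Delete the last column of $\Lambda$.

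\item[(D) Deflation.] Let $v\in\V$ lie in none of the $\K_i$. Let $c_i$ be the
vector of least norm in $\K_i^\perp$ with $c_i'v=1$, and put
$f_i=(\lambda_iI-A_i)v\in\B_i$. Let the columns of $U\in\R^{n\times(n-1)}$ be an
orthonormal basis of $v^\perp$, chosen as a Borel function of $v$. Replace
$(A_i,\B_i,\K_i)$ by
\begin{equation}\label{eq:defl}
\bar A_i=U'(A_i+f_ic_i')U,\qquad \bar\B_i=U'\B_i,\qquad \bar\K_i=U'\K_i .
\end{equation}
Delete the first column of $\Lambda$.
\end{description}

Operation (O) spends one compensator state on a scalar Luenberger observer
\cite{Lue} for $w'x$.

\begin{Lemma}\label{lem:lift}
If the data produced by (T), (O) or (D) are assignable, then so are the original
data.
\end{Lemma}

\begin{proof}
Let $\bar M_i$ be closed-loop matrices that solve the transformed problem.

(T) By \eqref{eq:G}, the matrices $\bar M_i'$ are closed-loop matrices for the
original data. They are simultaneously lower triangularisable. Reversing the basis
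gives upper triangular forms with the required diagonals.

(O) Extend $w$ by zeros to $\R^{n+q-1}$. Since
$(\K_i\cap w^\perp)^\perp=\K_i^\perp+\R w$, we can write $\bar M_i=H_i+g_iw'$,
with $H_i\in(A_i\oplus0)+\G_i^{q-1}$ and $g_i\in\B_i\oplus\R^{q-1}$. Put
\[
M_i=\begin{bmatrix}H_i&g_i\\ w'(H_i-\mu_iI)&\mu_i+w'g_i\end{bmatrix}.
\]
The row $w'(H_i-\mu_iI)$ vanishes on $\K_i\oplus0$ because $w\in\W$. Hence
$M_i\in(A_i\oplus0)+\G_i^q$. The claim follows from
\[
\begin{bmatrix}I&0\\-w'&1\end{bmatrix}M_i\begin{bmatrix}I&0\\w'&1\end{bmatrix}
=\begin{bmatrix}\bar M_i&g_i\\0&\mu_i\end{bmatrix}.
\]

(D) Put $\Pi=U'\oplus I_q$, whose kernel is spanned by $\hat v=(v,0)$. The matrix
$H_i=(A_i+f_ic_i')\oplus0_q$ is a closed-loop matrix with
$H_i\hat v=\lambda_i\hat v$. Therefore $\Pi H_i=(\bar A_i\oplus0)\Pi$. Write
$\bar M_i=(\bar A_i\oplus0)+\bar G_i$, and choose a linear right inverse
$L_i:\bar\B_i\oplus\R^q\to\B_i\oplus\R^q$ of $\Pi$. Then
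$L_i\bar G_i\Pi\in\G_i^q$, and $M_i=H_i+L_i\bar G_i\Pi$ satisfies
\[
M_i\hat v=\lambda_i\hat v,\qquad \Pi M_i=\bar M_i\Pi .
\]
A triangularising basis for the $M_i$ consists of $\hat v$ followed by preimages
under $\Pi$ of a triangularising basis for the $\bar M_i$.
\end{proof}

A \emph{one-sided step} with parameter $\xi=v$ is an application of (D). A
\emph{two-sided step} with parameter $\xi=(v,w)$ is an application of (O) followed
by (D). Note that (O) does not change $\V$.

\begin{Definition}[Admissibility]
A vector $v\in\R^n$ is \emph{admissible} if $v\notin\K_i$ for all $i$, and
$v\notin\B_i$ whenever $d_i>0$. A pair $(v,w)$ is admissible if $v$ is admissible,
$w\notin\K_i^\perp$ whenever $e_i>0$, and $w'v\ne0$.
\end{Definition}

Bars will denote quantities after a step. For an admissible parameter,
\begin{equation}\label{eq:dims}
\bar n=n-1,\qquad \bar d_i=\max\{d_i-1,0\},\qquad
\bar e_i=\begin{cases}e_i&\text{(one-sided)},\\
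\max\{e_i-1,0\}&\text{(two-sided)}.\end{cases}
\end{equation}

The available parameters depend on $A$, so a step might conceivably turn generic
data into special data. The next lemma rules this out. Observe that the reduced
subspaces are determined by $\xi$ and do not otherwise involve $A$.

\begin{Lemma}\label{lem:inherit}
Fix $n\ge2$, $q$, $\Lambda$, subspaces $\B_i,\K_i$ with $\alpha,\beta\ge1$, and one
of the two types of step. Let $\mathcal P$ be a Borel property of reduced data.
Suppose that, for almost every admissible $\xi$, the property $\mathcal P$ holds
for the corresponding reduced subspaces and almost every $\bar A$. Then, for
almost every $A$, almost every $\xi$ in $\V$ (respectively, in $\V\times\W$) is
admissible and produces data with property $\mathcal P$.
\end{Lemma}

\begin{proof}
Each $\K_i$ is a proper subspace because $\beta\ge1$. Thus almost every $\xi$ in
$\R^n$ (respectively, $\R^{2n}$) is admissible. Define the open set
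\[
\Omega=\{v:v\ne0\},\qquad\text{respectively}\qquad
\Omega=\Bigl\{(v,w):v\notin\bigcup_i\K_i,\ w\ne0\Bigr\}.
\]
Let $\mathcal I$ be the set of pairs $(A,\xi)$ with $\xi\in\Omega$ and $\xi\in\V$
(respectively, $\xi\in\V\times\W$).

For fixed $\xi\in\Omega$, the equations defining $\mathcal I$ are independent
affine equations in $A$. Indeed, they prescribe $A_iv$ modulo $\B_i$ and, in the
two-sided case, the restriction of $w'A_i$ to $\K_i$. In the latter case $w\ne0$,
and $A_iv$ and $A_i|_{\K_i}$ can be chosen independently because $v\notin\K_i$.
Hence $\mathcal I$ is a smooth manifold and an affine bundle over $\Omega$.

Fix an admissible $\xi$. On the fibre over $\xi$, the map $A\mapsto\bar A$ is
affine. It is also onto. To see this, let $Q=I$ in the one-sided case and
$Q=I-vw'/(w'v)$ in the two-sided case. For arbitrary
$X_i\in\R^{(n-1)\times(n-1)}$, add $\Delta_i=QUX_iU'$ to $A_i$. Then
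$\Delta_iv=0$, and $w'\Delta_i=0$ in the two-sided case. So we remain in the fibre
and $f_i$ is unchanged. Since $U'Q=U'$, the matrix $\bar A_i$ changes by $X_i$.

Let $\mathcal E\subset\mathcal I$ be the Borel set on which $\xi$ is inadmissible
or the reduced data fail $\mathcal P$. Preimages of null sets under affine
surjections are null. Thus $\mathcal E$ meets almost every fibre over $\Omega$ in
a null set, and is null in $\mathcal I$ by Fubini's theorem.

Now project $\mathcal I$ onto its first component. By Sard's theorem, almost every
$A$ is a regular value. Fubini's theorem, applied in local coordinates for a
submersion, shows that $\mathcal E$ meets the fibre over almost every regular
value in a null set. That fibre is the open subset of $\V$ (respectively,
$\V\times\W$) cut out by $\Omega$.

It remains to check that the part outside $\Omega$ is null. In the one-sided case
this part is $\{0\}$, and $\dim\V\ge\alpha\ge1$. That completes the one-sided
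case. It shows in particular that, for almost every $A$, almost every $v\in\V$
avoids all the $\K_i$. Together with $\dim\W\ge\beta\ge1$, this completes the
two-sided case.
\end{proof}

\subsection{The Algorithm}\label{sec:alg}

Call data \emph{terminal} if $d_i=e_i=0$ for all $i$. For terminal data, every
matrix is a closed-loop matrix. Algorithm~\ref{alg} aims to reach such data. To
\emph{draw} a vector from a subspace means to project a fresh standard Gaussian
vector orthogonally onto it. Arithmetic is assumed exact.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Triangularisation by output feedback}\label{alg}
\KwData{$A_i,\B_i,\K_i$ for $i\in\Ind$, the order $q$, and $\Lambda$}
\While{the current data are not terminal}{
  \eIf{$q\ge1$}{
    draw $v\in\V$ and $w\in\W$; fail if $(v,w)$ is not admissible\;
    apply (O) with $w$, then (D) with $v$\;
  }{
    if $\beta=1$ or $\alpha=n$, apply (T)\;
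    draw $v\in\V$; fail if $v$ is not admissible\;
    apply (D) with $v$\;
  }
}
let $M_i$ be the diagonal matrix given by row $i$ of the current $\Lambda$\;
undo the operations as in the proof of Lemma~\ref{lem:lift}\;
solve the linear equations \eqref{eq:cl} for $K_i$\;
\end{algorithm}

Call data \emph{feasible} if
\begin{equation}\label{eq:feas}
\alpha\ge1,\qquad\beta\ge1,\qquad\kappa+q\ge1,\qquad\alpha+\beta+q\ge3 .
\end{equation}

\begin{Lemma}\label{lem:count}
An iteration of Algorithm~\ref{alg} that does not fail takes feasible nonterminal
data to data that are feasible or terminal.
\end{Lemma}

\begin{proof}
Feasible nonterminal data have $n\ge2$, and (T) preserves feasibility. Consider
the data after the possible transposition. Let $a$ and $b$ be the numbers of
nonzero $d_i$ and of nonzero $e_i$, respectively.

Suppose that $q=0$. We claim that $\alpha<n$ and $\beta\ge2$. This is immediate if
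(T) was not applied. If (T) was applied because $\beta=1$, the earlier data had
$\beta<n$ and, by \eqref{eq:feas}, $\alpha\ge2$. If it was applied because
$\alpha=n$, the earlier data had $\alpha\ge2$ and, being nonterminal, $\beta<n$.
This proves the claim. In particular $a\ge1$, and \eqref{eq:dims} gives
\begin{equation}\label{eq:one}
\bar\alpha=\alpha+a-1\ge1,\qquad\bar\beta=\beta-1\ge1,\qquad\bar\kappa=\kappa\ge1 .
\end{equation}

Suppose next that $q\ge1$. Then $\bar\alpha=\alpha+a-1$ and $\bar\beta=\beta+b-1$.
Both are at least one, since $a=0$ implies $\alpha=n\ge2$, and likewise for $b$.
If $a,b\ge1$, then $\bar\kappa=\kappa+1$, so $\bar\kappa+\bar q=\kappa+q\ge1$. If
$a=0$, then $\bar\kappa\ge\bar\beta\ge1$. If $b=0$, then
$\bar\kappa\ge\bar\alpha\ge1$.

The first three inequalities in \eqref{eq:feas} therefore persist. The fourth can
fail only if $\bar q=0$ and $\bar\alpha=\bar\beta=1$. In that event,
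$\bar\alpha=\alpha+a-1$ forces $a\le1$. At most one $\bar d_i$ is then nonzero, so
$\max_i\bar d_i=\bar n-\bar\alpha=\bar n-1$. Now $\bar\kappa\ge1$ forces every
$\bar e_i$ to vanish. Hence $\bar n=\bar\beta=1$, every $\bar d_i$ vanishes too,
and the new data are terminal.
\end{proof}

\subsection{Exact Conditions for Genericity}\label{sec:exact}

We now state the main theorem. Its necessity part rests on two further lemmas,
which precede the proof. Consequences and examples follow the proof.

\begin{Theorem}\label{thm:main}
Let $N\ge1$, $n\ge2$ and $q\ge0$, and assume that $\min_im_i+\min_ip_i+q>n$. Fix
any full-rank matrices $B_i$ and $C_i$. The following are equivalent.
\begin{enumerate}[(i)]
\item The tuples $A$ for which the plant is $q$-stabilisable form a dense set.
\item For each $\Lambda\in\R^{N\times(n+q)}$, the plant is $\Lambda$-assignable
for generic $A$.
\item $\alpha\ge1$, $\beta\ge1$ and $\alpha+\beta+q\ge3$.
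\end{enumerate}
If these hold, then for each $\Lambda$ and almost every $A$, Algorithm~\ref{alg}
succeeds with probability one. The exceptional sets may depend on $B$, $C$ and
$\Lambda$.
\end{Theorem}

The first lemma says that a stable tuple, however large its entries, is within a
bounded distance of a simultaneously strictly triangularisable one. The use of
John's ellipsoid in its proof is as in \cite{BNT}.

\begin{Lemma}\label{lem:john}
If $M_1,\dots,M_N\in\R^{n\times n}$ form a stable tuple, there is an orthogonal
matrix $O$ such that, for all $i$, every entry of $O'M_iO$ on or below the
diagonal has modulus at most $\sqrt n$.
\end{Lemma}

\begin{proof}
Let $|x|$ be the supremum of $\|M_{i_k}\cdots M_{i_1}x\|$ over all finite
products, including the empty one. This is a norm, and $|M_ix|\le|x|$. John's
theorem gives an invertible $S$ with $\|Sx\|\le|x|\le\sqrt n\,\|Sx\|$ for all $x$.
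Thus $\|SM_iS^{-1}\|\le\sqrt n$. By the singular value decomposition, we may take
$S=\diag(\sigma_1,\dots,\sigma_n)O'$ with $O$ orthogonal and
$0<\sigma_1\le\dots\le\sigma_n$. Then
$|(O'M_iO)_{rs}|\le\sqrt n\,\sigma_s/\sigma_r\le\sqrt n$ for $r\ge s$.
\end{proof}

\begin{Lemma}\label{lem:obs}
Let $n\ge2$. In each case below, the stated conclusion holds on an open set of
triples that contains, for every full-rank $B$ and $C$, some triple $(A,B,C)$.
\begin{enumerate}[(a)]
\item If $\alpha\le0$, no causal controller stabilises the plant, even if it is
nonlinear and knows the present and past states and switching indices.
\item If $\beta\le0$, the plant is not $q$-stabilisable for any $q$.
\item If $\alpha=\beta=1$, the plant is not $0$-stabilisable.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $E_i\in\R^{d_i\times n}$ have orthonormal rows and kernel $\B_i$. Stack the
matrices $E_iA_i$ to form $F$. As $A$ varies, $F$ ranges over all
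$(n-\alpha)\times n$ matrices, and $\|Fx\|^2=\sum_i\dist(A_ix,\B_i)^2$.

(a) We use a switching rule of the kind found in \cite[Lemma~4]{PLG}. Since $F$
has at least $n$ rows, the open condition $\min_{\|x\|=1}\|Fx\|>\sqrt N$ can be
met for any $B$. Under it, there is $\gamma>1$ such that every $x$ admits an index
$i$ with $\dist(A_ix,\B_i)\ge\gamma\|x\|$. Choose $i(k)$ in this way for $x=x_k$.
Then $\|x_{k+1}\|\ge\gamma\|x_k\|$ whatever $u_k$ is. For any causal controller
and any $x_0\ne0$, this recursively defines a switching sequence along which the
state diverges.

(b) Transposing the closed-loop matrices preserves stability. It gives closed-loop
matrices of the same order for the triple $(A_i',C_i',B_i')$, to which (a)
applies.

(c) Define
\[
\theta(A,B,C)=\min_{v,w}\ \max_{i}\ \max\bigl\{\dist(A_iv,\B_i),\
\dist(A_i'w,\K_i^\perp)\bigr\},
\]
where the minimum is over orthonormal pairs $v,w\in\R^n$. This function is
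continuous, and is positively homogeneous of degree one in $A$.

Suppose that static gains give a stable tuple $(M_i)$. Let $v$ and $w$ be the
first and last columns of the matrix $O$ in Lemma~\ref{lem:john}. Then
$\|M_iv\|\le n$ and $\|M_i'w\|\le n$. Since $(M_i-A_i)v\in\B_i$ and
$(M_i-A_i)'w\in\K_i^\perp$, we get $\theta\le n$. So no triple in the open set
$\{\theta>n\}$ is $0$-stabilisable.

By homogeneity, it remains to find $A$ with $\theta>0$ for given $B$ and $C$. Take
$\lambda_i=\mu_i=0$. Then $\V=\ker F$ is a line for generic $A$, because $F$ has
size $(n-1)\times n$. Likewise $\W$ is a line. Apply Lemma~\ref{lem:inherit} to a
two-sided step, with $q=1$ and a property that always holds. For almost every $A$
it gives $v\in\V$ and $w\in\W$ with $w'v\ne0$. The two lines are then not
orthogonal, and so $\theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $\Lambda=0$ shows that (ii) implies (i). If (iii) fails, then $\alpha\le0$,
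or $\beta\le0$, or $q=0$ and $\alpha=\beta=1$. In each case Lemma~\ref{lem:obs}
shows that (i) fails.

Assume (iii), so that the data are feasible. We prove the following by induction
on $n$: for any subspaces, order and array $\Lambda$ that are feasible or
terminal, Algorithm~\ref{alg} succeeds with probability one for almost every $A$.

This is clear for terminal data, which include all feasible data with $n=1$. For
other data, consider the first iteration. Transposition preserves null sets of
tuples, so we may assume that it has been carried out if required. Let
$\mathcal P$ be the property that the algorithm succeeds with probability one. It
is a Borel property, since every step is a Borel function of the data and the
Gaussian vectors. By Lemma~\ref{lem:count}, each admissible parameter leads to
feasible or terminal data of dimension $n-1$. By induction, $\mathcal P$ holds for
the corresponding subspaces and almost every $\bar A$. Lemma~\ref{lem:inherit} now
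shows that, for almost every $A$, the first draw is almost surely admissible and
leads to data with property $\mathcal P$. This completes the induction.

By Lemma~\ref{lem:lift}, success implies $\Lambda$-assignability. Hence
assignability holds for almost every $A$, and is generic by Section~\ref{sec:sa}.
\end{proof}

For two or more subsystems of equal size, the standing inequality of
Theorem~\ref{thm:main} costs nothing.

\begin{Corollary}\label{cor:equal}
Let $N\ge2$, $n\ge2$, and $m_i=m$, $p_i=p$ for all $i$. For any fixed full-rank
$B$ and $C$, the least $q$ for which almost every $A$ is $q$-stabilisable is given
by \eqref{eq:order}. When it is finite, each real $\Lambda$ is generically
assignable at that order.
\end{Corollary}

\begin{proof}
If $\alpha\le0$ or $\beta\le0$, use Lemma~\ref{lem:obs}(a) or (b). Otherwise $n-m$
and $n-p$ are both less than $n/N\le n/2$. Thus $m+p>n$, and
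Theorem~\ref{thm:main} applies for every $q$.
\end{proof}

There is also an exact answer when, as in \cite{HB11}, the numbers of inputs are
arbitrary, provided that the number of outputs is common and the criterion is
required to depend on ranks alone.

\begin{Corollary}
Let $n\ge2$, and suppose that some subsystem has both the fewest inputs and the
fewest outputs, as happens when all the $p_i$ are equal. Static gains stabilise
almost every $A$, for every choice of full-rank $B$ and $C$, if and only if
$\alpha,\beta,\kappa\ge1$ and $\alpha+\beta\ge3$.
\end{Corollary}

\begin{proof}
If $\kappa\ge1$, apply Theorem~\ref{thm:main}. Otherwise $m_j+p_j\le n$ for some
$j$, so we can choose $C_jB_j=0$. Static feedback then leaves the trace of $A_j$
unchanged, and stabilisation is impossible when that trace exceeds $n$.
\end{proof}

For instance, \cite{HB11} illustrates its condition with $N=2$, $n=6$ and
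$(m_1,m_2)=(4,5)$, with all six states measured in both subsystems.
Theorem~\ref{thm:main} shows that static gains with $(p_1,p_2)=(3,4)$ already
suffice generically. If $p_1+p_2\le6$, no compensator \eqref{eq:comp} does. This
last statement, like Lemma~\ref{lem:obs}(b), does not cover controllers whose
coefficients depend on past switching indices.

The boundary case in \eqref{eq:order} first occurs for $N=2$, $n=3$ and $m=p=2$.
Let subsystem $i$ actuate and measure all state components except the $i$th, and
take
\[
A_1=A_2=t\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad t>0 .
\]
For $\Lambda=0$, both $\V$ and $\W$ are spanned by $v=(1,1,-1)'$. The pair $(v,v)$
is admissible, and one two-sided step gives terminal data. So a first-order
compensator is deadbeat for every $t$. On the other hand, $F$ consists of the
first two rows of $A_1$ and has singular values $t$ and $\sqrt3\,t$. One of any
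two orthonormal vectors is at distance at least $1/\sqrt2$ from $\R v$. Hence
$\theta\ge t/2$, and no static gains stabilise the plant when $t>6$.

\subsection{Arbitrary Dimensions}\label{sec:all}

Lie-algebraic solvability is only a sufficient condition for stability. The next
theorem shows that, for generic stabilisability by static gains, it is
nevertheless never conservative. The theorem allows linear constraints on the
gains, such as a decentralised structure or a gain shared by several subsystems.

\begin{Theorem}\label{thm:all}
Let $q=0$ and let $N,n,m_i,p_i$ be arbitrary. Fix $B$ and $C$, and confine
$(K_1,\dots,K_N)$ to any given linear subspace. Then the $0$-stabilisable tuples
$A$ are dense if and only if a generic $A$ is assignable with $\Lambda=0$. If this
is the case, then, with $r_i=\max\{0,m_i+p_i-n\}$,
\begin{equation}\label{eq:count}
\sum_{i\in\Ind}\left[m_ip_i-\binom{r_i}{2}\right]\ \ge\ Nn+(N-1)\binom n2 .
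\end{equation}
\end{Theorem}

\begin{proof}
Assignability with $\Lambda=0$ implies stabilisability. Conversely, assume
density, and take any $A$ and $t>0$. Choose a stabilisable $\tilde A$ with
$\|\tilde A_i-tA_i\|\le1$, and let $K_i$ be stabilising gains for it. By
Lemma~\ref{lem:john},
\[
\tilde A_i+B_iK_iC_i=Z_i+R_i,
\]
where the $Z_i$ are strictly upper triangular in a common orthonormal basis and
$\|R_i\|\le n^{3/2}$. The tuple $(\tilde A-R)/t$ is therefore assignable with
$\Lambda=0$, by the permitted gains $K_i/t$. Each of its matrices is within
$(1+n^{3/2})/t$ of the corresponding $A_i$. Letting $t\to\infty$ shows that the
assignable tuples are dense. They form a semialgebraic set, so assignability is
generic.

To prove \eqref{eq:count}, fix a flag
$0=\mathcal X_0\subset\mathcal X_1\subset\dots\subset\mathcal X_n=\R^n$ with
$\dim\mathcal X_k=k$. Let $\mathcal N$ be the space of matrices that map each
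$\mathcal X_k$ into $\mathcal X_{k-1}$. It has dimension $\binom n2$. The tuples
that can be made strictly triangular in this flag lie in
$\prod_i(\mathcal N+\G_i^0)$.

By counting dimensions, $\B_i$ has a basis with $b_j\in\mathcal X_{d_i+j}$, and
$\K_i^\perp$ has a basis with $c_k\perp\mathcal X_{k-1}$. The matrices $b_jc_k'$
form a basis of $\G_i^0$. Those with $d_i+j<k\le p_i$ lie in $\mathcal N$, and
there are $\binom{r_i}2$ of them. Hence
\[
\dim(\mathcal N+\G_i^0)\le\binom n2+m_ip_i-\binom{r_i}2 .
\]
The flags form a real algebraic manifold of dimension $\binom n2$. By
Section~\ref{sec:sa}, generic assignability requires
\[
Nn^2\le(N+1)\binom n2+\sum_i\left[m_ip_i-\binom{r_i}2\right],
\]
which is \eqref{eq:count}.
\end{proof}

For $N=1$, inequality \eqref{eq:count} gives the necessary condition $mp\ge n$ of
\cite{BA}. It also shows that the standing inequality of Theorem~\ref{thm:main}
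cannot be replaced by Kimura's condition for each subsystem separately. Take
$N=2$, $n=5$, $(m_1,p_1)=(2,5)$ and $(m_2,p_2)=(5,2)$. Then $\alpha=\beta=2$ and
$m_i+p_i>n$, but \eqref{eq:count} would require $18\ge20$.

In the positive direction, our steps combine with Lemma~\ref{lem:wang} to allow
one subsystem with few inputs and outputs.

\begin{Theorem}\label{thm:wang}
Let $q=0$ and $N\ge2$, and put $\delta=\max_{i\ge2}d_i$ and
$\epsilon=\max_{i\ge2}e_i$. Assume that $d_1\ge\delta$, $e_1\ge\epsilon$,
$\alpha,\beta\ge1$, $\alpha+\beta\ge3$, and
\begin{equation}\label{eq:wang}
m_1>\epsilon,\qquad p_1>\delta,\qquad
(m_1-\epsilon)(p_1-\delta)>n-\delta-\epsilon .
\end{equation}
Fix $B$ and $C$ such that $C_1B_1$ has full rank. Then each real $\Lambda$ is
assignable for generic $A$.
\end{Theorem}

\begin{proof}
The rank condition says that $\B_1$ and $\K_1$ are transverse, that is,
$\dim(\B_1+\K_1)=\min\{n,m_1+e_1\}$. We use induction on $\delta+\epsilon$.

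Suppose that $\delta=\epsilon=0$, so that $m_1p_1>n$. All transverse pairs of
given dimensions are related by a change of basis. Hence Lemma~\ref{lem:wang} and
Fubini's theorem show that, for our pair and almost every $A_1$, we can give $M_1$
the prescribed real eigenvalues. Triangularise $M_1$ with these eigenvalues in the
prescribed order. The other closed-loop matrices are unconstrained, and can be
taken diagonal in the same basis.

Now let $\delta+\epsilon>0$. The hypotheses are invariant under (T), and we may
arrange that $\delta>0$ and $\beta\ge2$. If $\delta,\epsilon>0$, this follows from
$\alpha+\beta\ge3$. Otherwise we arrange that $\epsilon=0<\delta$, and then
$\beta=p_1>\delta\ge1$.

Consider an admissible one-sided step. At least two of the $d_i$ are nonzero, so
\eqref{eq:dims} gives $\bar\alpha\ge2$ and $\bar\beta\ge1$. Each of $n$, $d_1$,
$\delta$ and $p_1$ drops by one, while $m_1$, $e_1$ and $\epsilon$ are unchanged.
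All the numerical hypotheses thus persist. Transversality persists for almost
every $v$, since it suffices that $v\notin\B_1+\K_1$ when that subspace is proper.
The induction hypothesis and Lemmas~\ref{lem:inherit} and~\ref{lem:lift} give
assignability for almost every $A$, and hence for generic $A$.
\end{proof}

For example, Theorem~\ref{thm:wang} covers $N=2$, $n=20$, $m_1=p_1=6$ and
$m_2=p_2=19$, where $\kappa=-8$.

\subsection{Continuous Time}\label{sec:ct}

Replace the shifts in \eqref{eq:plant} and \eqref{eq:comp} by derivatives.
Stability now means that there are $c,\gamma>0$ with
\begin{equation}\label{eq:ct}
\|e^{t_kM_{i_k}}\cdots e^{t_1M_{i_1}}\|\le c\,e^{-\gamma(t_1+\dots+t_k)}
\end{equation}
for all indices and all $t_j\ge0$. The definition of assignability is unchanged.

\begin{Corollary}
Let ``dense'', ``generic'' and ``almost every'' refer to the space of triples
$(A,B,C)$. Then the equivalence in Theorem~\ref{thm:main} and the formula in
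Corollary~\ref{cor:equal} hold in continuous time, under the same assumptions on
the dimensions.
\end{Corollary}

\begin{proof}
Under (iii), Theorem~\ref{thm:main} and Fubini's theorem show that each $\Lambda$
is assignable for almost every triple, and hence generically. Choosing $\Lambda$
with negative entries gives stability by Lemma~\ref{lem:lie}. It remains to
transfer the obstructions of Lemma~\ref{lem:obs} for compensators
\eqref{eq:comp}.

Suppose that $S_i=(I-A_i)^{-1}$ exists for all $i$, and that
$M_i=(A_i\oplus0)+G_i$ satisfy \eqref{eq:ct}, with $G_i\in\G_i^q$. Put
\[
R_i=(I-M_i)^{-1}=\int_0^\infty e^{-t}e^{tM_i}\,dt .
\]
Integrating \eqref{eq:ct} gives $\|R_{i_k}\cdots R_{i_1}\|\le c(1+\gamma)^{-k}$.
So $(R_i)$ is stable in discrete time. Moreover,
\[
R_i-(S_i\oplus I)=(S_i\oplus I)G_iR_i=R_iG_i(S_i\oplus I).
\]
This matrix has range in $\img(S_iB_i)\oplus\R^q$ and vanishes on
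$\ker(C_iS_i)\oplus0$. The same is true of $0\oplus I$. By \eqref{eq:G}, the
triple $(S_i,S_iB_i,C_iS_i)$ is therefore $q$-stabilisable in discrete time.

The map $(A_i,B_i,C_i)\mapsto(S_i,S_iB_i,C_iS_i)$ is a homeomorphism between open
dense sets of triples. The preimage of each open set in Lemma~\ref{lem:obs} is
thus nonempty and open. On it, continuous-time stabilisation at the orders
concerned is impossible.
\end{proof}

\section{CONCLUSIONS}

For $n\ge2$ and two or more subsystems of equal size, we have determined the least
order of a linear compensator, dependent only on the active subsystem, that
stabilises almost every DTSS under arbitrary switching. That order is zero, one or
infinite, according to \eqref{eq:order}. When finite, it is attained by
simultaneous triangularisation. For unequal sizes, our criterion is exact when
$\min_im_i+\min_ip_i+q>n$. For static gains in any dimensions, generic
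stabilisability is equivalent to generic strict triangularisation by feedback. A
gap remains between our necessary and sufficient conditions when
$\min_im_i+\min_ip_i\le n$. Theorem~\ref{thm:all} reduces the task of closing it
to a question about real solutions of polynomial equations.

\end{document}
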